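# On the Local Convergence of a Byrd-Schnabel Algorithm Without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reduced Hessian methods are usually analyzed under linear independence of the active constraint gradients and positive definiteness of the reduced Hessian. We remove both assumptions. Suppose that the problem functions are $C^{p+1}$, $p\ge2$, and that the larger of the objective error and the constraint violation grows at least like the $p$th power of the distance to a minimizer. We show that the minimizer is then a nondegenerate stationary point of a regular equality constrained problem. This problem can be constructed from a nearby point, a suitable rank tolerance, and almost any vector of weights. A Byrd-Schnabel iteration applied to it converges locally and Q-superlinearly, using derivatives of order less than $p$. Lagrange multipliers need not exist.

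The tolerance can be chosen automatically in two cases. The first gives a first-derivative method that is locally superlinearly convergent for $C^3$ problems under the Mangasarian-Fromovitz condition and quadratic growth. The second covers every strict local minimizer of a real analytic problem, once $p$ is taken large enough.

**Key words.** constrained optimization, degenerate constraints, null space, reduced Hessian, superlinear convergence.

## 1 Introduction

A reduced Hessian method keeps second order information only on the null space of the active constraint gradients. We study such a method for the problem

$$
\min f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\ge0\ \ (i\in\mathcal I), \tag{1}
$$

where $f:R^n\to R$ and $c:R^n\to R^t$ are smooth. We write $L(x,\lambda)=f(x)-\lambda^Tc(x)$, and $V(x)\ge0$ for the largest constraint violation at $x$.

A computed null space basis need not vary continuously. Byrd and Schnabel [8] avoid this difficulty by carrying the quasi-Newton matrix from each basis to the next. Coleman and Liao [10] prove that a version of their algorithm is locally 2-step Q-superlinearly convergent, for equality constraints with independent gradients and a positive definite reduced Hessian. When the active gradients are dependent at the solution $x_*$, the null space itself may be discontinuous. The multipliers may then be nonunique, or may not exist.

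Several superlinearly convergent methods need no constraint qualification. They include stabilized SQP [14, 19], its quasi-Newton version due to Fernández [13], its recent correction by Wu, Wang and Hu [27], and the methods of Izmailov and Solodov [18] and Wright [26]. Their local theory requires a primal-dual point near $(x_*,\lambda_*)$. Here $\lambda_*$ must satisfy the second order sufficient condition or, for equality constraints, be noncritical.

This requirement matters, because dual iterates tend to be attracted to critical multipliers [20]. Moreover, Anitescu [1] shows that the Mangasarian-Fromovitz constraint qualification (MFCQ) and quadratic growth can hold while no multiplier satisfies the sufficient condition. His superlinear method for that case [2] uses second derivatives and quadratically constrained subproblems. The $p$-factor methods [5] treat other degenerate problems under higher order regularity conditions.

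Apart from smoothness, we assume only that for some $\sigma>0$ and some integer $p\ge2$,

$$
\max\{f(x)-f(x_*),\,V(x)\}\ \ge\ \sigma\|x-x_*\|^p\qquad\text{for all $x$ near the feasible point } x_*. \tag{2}
$$

Our approach is to treat the dependent constraints as additional objective functions. We prove that a generic combination of these objectives has a nonsingular reduced Hessian (Theorem 3.4). This gives a Q-superlinearly convergent method that starts from a primal point and a suitable rank tolerance (Theorem 3.7). For $p=2$, each iteration uses first derivatives at two points and updates one reduced matrix, as in [10].

The tolerance can be computed when $p=2$ and MFCQ holds, and also when the data are analytic (Theorem 4.3). To our knowledge, no earlier quasi-Newton method has been shown to converge superlinearly under MFCQ and quadratic growth alone. Nor do we know an earlier superlinear convergence theorem that covers every strict minimizer of an analytic problem (1).

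Our construction borrows from the theory of singular equations. Adjoining derivatives to a singular system is the idea behind Boardman's Jacobian extensions [4] and the deflation methods of [16, 17, 21]. In optimization, [18] already uses a numerical rank to build a regular system. The new step is to show that (2) stops the process after a known number of stages, with a single objective and without the Karush-Kuhn-Tucker system.

Section 2 states the algorithm, section 3 proves convergence, and section 4 deals with the tolerance.

## 2 The algorithm

Let $a=(a_1,\dots,a_r)$, $r\le n$, be a list of functions, and let $A(x)$ be the $n\times r$ matrix of their gradients. Where $A(x)$ has full column rank, let $P(x)$ be the orthogonal projector onto $null(A(x)^T)$. For a function $\psi$ put

$$
D_a\psi=\big[\det(A^TA)\,I-A\,\mathrm{adj}(A^TA)\,A^T\big]\nabla\psi .
$$

This vector is a polynomial in the first derivatives of $a$ and $\psi$. It equals $\det(A^TA)P\nabla\psi$ wherever $A$ has full rank. If $a$ is empty, $D_a\psi=\nabla\psi$. Unmarked norms are 2-norms.

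The following procedure is carried out before the iteration begins. Its inputs are a point $x$, a tolerance $\tau\ge0$, the integer $p$, and weights $\omega\in R^q$, where $q=(t+1)(n+1)^{p-2}$. All lists are kept in a fixed order.

**Reduction**

Let $a$ be empty. Let $\mathcal F_0$ list the equality constraints and those inequality constraints for which $|c_i(x)|\le\tau$. For $j=0,\dots,p-2$:

(i) Go through $\mathcal F_j$, appending a member $\psi$ to the current list $a$ whenever $\|D_a\psi(x)\|>\tau$. Call the resulting list $a^j$.

(ii) Let $\mathcal G_j$ be $\mathcal F_j$, with $f$ appended if $\|D_{a^j}f(x)\|\le\tau$.

(iii) If $j<p-2$, form $\mathcal F_{j+1}$ by appending to $\mathcal F_j$ the $n$ components of $D_{a^j}\psi$ for every $\psi\in\mathcal G_j$.

Return $a=a^{p-2}$ and $\phi=\sum_l\omega_l\psi_l$, where $\psi_1,\psi_2,\dots$ are the members of $\mathcal G_{p-2}$. There are at most $q$ of them. □

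The iteration seeks a stationary point of $\phi$ subject to $a=0$. Define

$$
g(x)=P(x)\nabla\phi(x),\qquad R(x)=\big(a(x),\,D_a\phi(x)\big).
$$

**Algorithm**

0. Given $x_0$ and $(a,\phi)$, let $\rho=\|R(x_0)\|$. If $\rho=0$, take $x_k=x_0$ for all $k$. Otherwise let $Z_{-1}=[z_1,\dots,z_{n-r}]$ be an orthonormal basis of $null(A(x_0)^T)$. Let $B_0$ be the symmetric part of the matrix with columns
$$Z_{-1}^T[g(x_0+\rho z_i)-g(x_0)]/\rho .$$
Set $k=0$.

1. With $A=A(x_k)$, compute $v_k=-A(A^TA)^{-1}a(x_k)$ and $w_k=x_k+v_k$.

2. Take any orthonormal basis $Z_k$ of $null(A(w_k)^T)$. Put $T_k=Z_{k-1}^TZ_k$ and $\bar B_k=T_k^TB_kT_k$.

3. Solve $\bar B_ks_k=-Z_k^Tg(w_k)$ and put $x_{k+1}=w_k+Z_ks_k$.

4. Put $y_k=Z_k^T[g(x_{k+1})-g(w_k)]$ and $r_k=y_k-\bar B_ks_k$. If $s_k=0$, let $B_{k+1}=\bar B_k$. Otherwise let
$$
B_{k+1}=\bar B_k+\frac{r_ks_k^T+s_kr_k^T}{s_k^Ts_k}-\frac{(r_k^Ts_k)\,s_ks_k^T}{(s_k^Ts_k)^2}.
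$$

5. Increase $k$ by one and return to step 1. □

Step 2 is the Byrd-Schnabel formula with scaling factor zero. Step 4 is the Powell symmetric Broyden update, which we use because the reduced Hessian of $\phi$ may be indefinite. The alternation of steps follows Coleman and Conn [9], and our $x_k$ correspond to the "midpoints" of [7, 10]. The reduction and the iteration use only derivatives of $f$ and $c$ of order at most $p-1$.

Two examples illustrate the reduction, taken at $x=x_*=0$ with $\tau=0$. The first is of the kind introduced in [1]:

$$
\min x_3\quad\text{subject to}\quad x_3\ge\pm(x_1^2-x_2^2),\quad x_3\ge\pm2x_1x_2 .
$$

Here (2) holds with $p=2$. Every Lagrangian Hessian has trace zero on the critical plane $x_3=0$, so no multiplier satisfies the second order sufficient condition. The reduction keeps one constraint. On the corresponding surface $\phi$ is a combination of $x_1^2-x_2^2$ and $x_1x_2$, and it is nondegenerate for almost every $\omega$.

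The second is the cusp $\min x_1$ subject to $x_2\ge0$ and $x_1^3-x_2\ge0$. It has no Lagrange multiplier, and (2) holds with $p=3$. The reduction takes $a=x_2$, discards $f$, and generates the objective $3x_1^2$.

## 3 Superlinear convergence of the algorithm

We make two assumptions.

**A1:** The functions $f$ and $c$ are $C^{p+1}$ on $R^n$, where $p\ge2$.

**A2:** The point $x_*$ is feasible and (2) holds.

For $p=2$, A2 says that $x_*$ is an essential local minimizer of second order in the sense of Gfrerer [15]. Each of the following conditions implies A2.

(a) *The Fritz John second order sufficient condition, with $p=2$.* Call $d\neq0$ critical if it satisfies the linearized active constraints and $\nabla f(x_*)^Td\le0$. The condition is that for each critical $d$ some Fritz John multiplier $(\lambda_0,\lambda)$, which may depend on $d$, gives $d^T\nabla^2(\lambda_0f-\lambda^Tc)(x_*)d>0$. If (2) failed, its left side would be $o(\|x-x_*\|^2)$ along a sequence with a critical limiting direction $d$. Along this sequence $\lambda_0(f(x)-f(x_*))-\lambda^Tc(x)\le o(\|x-x_*\|^2)$, contrary to Taylor's theorem.

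(b) *MFCQ and quadratic growth of $f$ on the feasible set, with $p=2$.* Under MFCQ each $x$ near $x_*$ is within $O(V(x))$ of a feasible point [23]. Applying quadratic growth at that point gives (2).

(c) *Real analytic data and a strict local minimizer, with $p$ large enough.* The left side of (2) is continuous and semianalytic, and $x_*$ is an isolated zero of it. By the Łojasiewicz inequality [3], it is bounded below near $x_*$ by a positive multiple of a power of $\|x-x_*\|$.

Consider a pair $(a,\phi)$ of $C^3$ functions. Suppose that $a(x_*)=0$, that $A_*=A(x_*)$ has full column rank, and that $\nabla\phi(x_*)=A_*\mu$ for some $\mu$. Let $Z_*$ be an orthonormal basis of $null(A_*^T)$, and put

$$
W_\phi=\nabla^2(\phi-\mu^Ta)(x_*),\qquad H_\phi=Z_*^TW_\phi Z_* .
$$

We call the pair **regular** if these three conditions hold and $H_\phi$ is nonsingular. An empty matrix counts as nonsingular. Under the three conditions $g=P\nabla(\phi-\mu^Ta)$, and the second factor vanishes at $x_*$. Hence

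$$
g(x_*)=0,\qquad g'(x_*)=P(x_*)W_\phi. \tag{3}
$$

**Lemma 3.1** *The pair $(a,\phi)$ is regular if and only if $R(x_*)=0$ and $R'(x_*)$ has rank $n$.*

**Proof.** Suppose first that $A_*$ is rank deficient. Then $\det(A^TA)$, the sum of the squares of the maximal minors of $A$, is $O(\|x-x_*\|^2)$. The bound $\|D_a\phi\|\le\det(A^TA)\|\nabla\phi\|$ holds for full rank $A$, and hence for all $A$ by continuity. So $D_a\phi$ has zero derivative at $x_*$, and $R'(x_*)$ has rank less than $r\le n$. Both statements are false in this case.

If $A_*$ has full rank, then $R(x_*)=0$ means that $a(x_*)=0$ and $\nabla\phi(x_*)\in range(A_*)$. By (3), the null vectors of $R'(x_*)$ are then the vectors $Z_*u$ with $H_\phi u=0$. □

The **exact reduction** is the one with $x=x_*$ and $\tau=0$. The next two lemmas refer to its lists. Induction on $j$, using only A1 and the feasibility of $x_*$, gives the following facts.

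- The list $\mathcal F_0$ consists of the active constraints. The members of $\mathcal F_j$ are $C^{p+1-j}$ and vanish at $x_*$.
- The gradients of $a^j$ are independent at $x_*$, and their span contains $\nabla\psi(x_*)$ for every $\psi\in\mathcal G_j$.

Thus, near $x_*$, the sets $M_j=\{x:a^j(x)=0\}$ are $C^3$ manifolds, and $M_0\supset M_1\supset\dots\supset M_{p-2}$.

**Lemma 3.2** *Let $\Gamma$ be a $C^2$ map from a neighborhood of the origin in some Euclidean space into $M_j$, with $\Gamma(0)=x_*$. Let $\nu\ge1$, and suppose that $\nabla(\psi\circ\Gamma)(u)=O(\|u\|^\nu)$ for all $\psi\in\mathcal G_j$. Then*

$$
\nabla(\psi\circ\Gamma)(u)=O(\|u\|^{\nu+j-i})\qquad\text{for all } i\le j \text{ and }\psi\in\mathcal G_i .
$$

*The hypothesis always holds with $\nu=1$.*

**Proof.** For $\psi\in\mathcal G_j$ the gradient of $\psi\circ\Gamma$ vanishes at the origin. This proves the last statement.

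We now use downward induction on $i$. Let $i<j$ and assume the estimate for $i+1$. The members of $\mathcal F_{i+1}$ vanish at $x_*$, so by integration they are $O(\|u\|^{\nu+j-i})$ at $\Gamma(u)$. They include the components of $D_{a^i}\psi$ for each $\psi\in\mathcal G_i$.

Let $A$ be the gradient matrix of $a^i$ at $\Gamma(u)$. Since $\Gamma$ maps into $M_i$, we have $A^T\Gamma'(u)=0$. Therefore

$$
\nabla(\psi\circ\Gamma)(u)=\frac{\Gamma'(u)^T\,D_{a^i}\psi(\Gamma(u))}{\det(A^TA)}=O(\|u\|^{\nu+j-i}).\qquad\square
$$

**Lemma 3.3** *Assume A1 and A2, and let $a=a^{p-2}$. For every nonzero $z\in null(A_*^T)$ there is a $\psi\in\mathcal G_{p-2}$ with $z^TW_\psi z\ne0$.*

**Proof.** Suppose that $z^TW_\psi z=0$ for all $\psi\in\mathcal G_{p-2}$. Choose the sign of $z$ so that $\nabla f(x_*)^Tz\le0$. Let $\gamma(\alpha)$ be a $C^3$ curve in $M_{p-2}$ with $\gamma(0)=x_*$ and $\gamma'(0)=z$.

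For $\psi\in\mathcal G_{p-2}$ we have $(\psi\circ\gamma)'(0)=0$ and $(\psi\circ\gamma)''(0)=z^TW_\psi z=0$. So Lemma 3.2 applies with $j=p-2$ and $\nu=2$. Integration gives

$$
\psi(\gamma(\alpha))-\psi(x_*)=O(|\alpha|^{p+1-i}),\qquad \psi\in\mathcal G_i,\quad 0\le i\le p-2. \tag{4}
$$

In particular the active constraints are $O(|\alpha|^{p+1})$ along $\gamma$. If $f\in\mathcal G_0$, the same is true of $f-f(x_*)$, and this contradicts (2).

Otherwise let $j\le p-2$ be the largest index with $f\notin\mathcal G_j$. There is a $C>0$ such that

$$
f(\gamma(\alpha))-f(x_*)\le C\alpha^{p-j}\qquad\text{for small }\alpha>0. \tag{5}
$$

For $j<p-2$ this follows from (4) with $i=j+1$. For $j=p-2$ it follows from $\nabla f(x_*)^Tz\le0$.

We remove this increase in $f$ by a small correction within $M_j$. Let $\Gamma$ be a $C^3$ parametrization of $M_j$ with $\Gamma(0)=x_*$. Write $\gamma(\alpha)=\Gamma(u(\alpha))$, so that $u(\alpha)=O(\alpha)$. Since $f\notin\mathcal G_j$, we have $\nabla(f\circ\Gamma)(0)\ne0$. Hence there is a vector $d$ with $\nabla(f\circ\Gamma)(u)^Td\le-C$ for all small $u$. Put

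$$
x(\alpha)=\Gamma\big(u(\alpha)+\alpha^{p-j}d\big).
$$

By (5), $f(x(\alpha))\le f(x_*)$. Since $p-j\ge2$, we also have $x(\alpha)=x_*+\alpha z+O(\alpha^2)$.

Let $c_i$ be active. Lemma 3.2 with $\nu=1$ gives $\nabla(c_i\circ\Gamma)(u)=O(\|u\|^{j+1})$. Consequently

$$
c_i(x(\alpha))=c_i(\gamma(\alpha))+O(\alpha^{j+1}\alpha^{p-j})=O(\alpha^{p+1}).
$$

The inactive constraints hold at $x(\alpha)$. So the left side of (2) is $O(\alpha^{p+1})$ at $x(\alpha)$, which again contradicts (2). □

**Theorem 3.4** *Assume A1 and A2.*

*(i) For every $\omega$ outside the zero set of a certain nonzero polynomial, the exact reduction returns a regular pair.*

*(ii) There are $K_0,\bar\tau>0$ such that the reduction at $x$ returns the same pair as the exact reduction whenever $K_0\|x-x_*\|\le\tau\le\bar\tau$.*

**Proof.** (i) The first three conditions for regularity hold by construction, and $H_\phi=\sum_l\omega_lH_{\psi_l}$. It remains to show that the polynomial $\omega\mapsto\det H_\phi$ is not identically zero. We use a classical argument for linear systems of quadrics.

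Let $H$ have maximal rank in the span of the $H_{\psi_l}$. Suppose that $Hu=0$ for some $u\ne0$. Let $U$ be an orthonormal basis of the range of $H$, so that $U^THU$ is nonsingular. By maximality of the rank, for every $l$ and every real $\alpha$,

$$
0=\det\big([U,u]^T(H+\alpha H_{\psi_l})[U,u]\big)=\alpha\,(u^TH_{\psi_l}u)\det(U^THU)+O(\alpha^2).
$$

Thus $u^TH_{\psi_l}u=0$ for all $l$. This contradicts Lemma 3.3 with $z=Z_*u$. Hence $H$ is nonsingular.

(ii) The exact reduction tests the values at $x_*$ of finitely many nonnegative functions $\chi$, each of the form $|c_i|$ or $\|D_a\psi\|$. Let $K_0>0$ be a common Lipschitz constant for them on the unit ball about $x_*$. Choose $\bar\tau\in(0,K_0]$ so that every positive $\chi(x_*)$ exceeds $2\bar\tau$.

Suppose that $K_0\|x-x_*\|\le\tau\le\bar\tau$. Then $\chi(x)\le\tau$ if and only if $\chi(x_*)=0$. By induction over the tests, the two reductions make the same decisions. □

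We call $\omega$ **admissible** if the exact reduction returns a regular pair. A vector drawn from any probability density is admissible with probability one.

Next we analyze the iteration for an arbitrary regular pair, by the bounded deterioration technique of [6, 11]. Write $W=W_\phi$, $w_{-1}=x_0$, $e_k=\|x_k-x_*\|$, $e_{-1}=e_0$, and

$$
H_k=Z_k^TWZ_k,\quad b_k=\|B_k-H_{k-1}\|_F,\quad \bar b_k=\|\bar B_k-H_k\|_F,\quad \theta_k=\frac{\|(\bar B_k-H_k)s_k\|}{\|s_k\|}.
$$

We set $\theta_k=0$ if $s_k=0$. In all cases $\theta_k\le\bar b_k$.

**Lemma 3.5** *For a regular pair there are $C,\eta>0$ with the following properties. If $0<e_0\le\eta$, then $B_0$ is defined and $b_0\le Ce_0$. If iteration $k$ is reached with $e_{k-1},e_k,b_k\le\eta$, then that iteration is well defined and*

$$
\bar b_k\le b_k+C(e_{k-1}+e_k), \tag{6}
$$

$$
e_{k+1}\le C(\theta_k+e_k)\,e_k, \tag{7}
$$

$$
b_{k+1}\le(\bar b_k^2-\theta_k^2)^{1/2}+Ce_k. \tag{8}
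$$

**Proof.** All constants below are independent of $k$ and of the bases. Let $Z$ be an orthonormal basis of $null(A(w)^T)$. Since $Z^TP(w)=Z^T$, equation (3) gives

$$
Z^Tg'(x)=Z^TW+O(\|x-x_*\|+\|w-x_*\|). \tag{9}
$$

The matrix $P(w)WP(w)+I-P(w)$ is continuous in $w$, nonsingular at $x_*$, and orthogonally similar to $\mathrm{diag}(Z^TWZ,I)$. So $(Z^TWZ)^{-1}$ is uniformly bounded for $w$ near $x_*$.

In step 0 we have $0<\rho=O(e_0)$ by Lemma 3.1. Then (9) gives $b_0=O(e_0)$.

In step 1, $v_k=O(e_k)$. Hence $w_k-x_*=O(e_k)$ and $a(w_k)=O(e_k^2)$. Expanding $a(x_*)=0$ about $w_k$ gives $A(w_k)^T(w_k-x_*)=O(e_k^2)$. Therefore

$$
w_k-x_*=Z_ku_k+O(e_k^2),\qquad u_k:=Z_k^T(w_k-x_*). \tag{10}
$$

In step 2, $\|T_k\|\le1$ and

$$
Z_{k-1}T_k=P(w_{k-1})Z_k=Z_k+O(e_{k-1}+e_k).
$$

So $T_k^TH_{k-1}T_k=H_k+O(e_{k-1}+e_k)$, which proves (6). For small $\eta$ it follows that $\bar B_k^{-1}$ exists and is uniformly bounded. Thus $s_k=O(e_k)$.

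By (9) and (10), $Z_k^Tg(w_k)=H_ku_k+O(e_k^2)$. Step 3 now gives

$$
H_k(u_k+s_k)=(H_k-\bar B_k)s_k+O(e_k^2).
$$

Since $x_{k+1}-x_*=Z_k(u_k+s_k)+O(e_k^2)$, we obtain (7).

Inequality (8) is immediate if $s_k=0$. Otherwise (9) gives $y_k=H_ks_k+\xi$ with $\xi=O(e_k\|s_k\|)$. Put $E=\bar B_k-H_k$ and $Q=I-s_ks_k^T/s_k^Ts_k$. The update can be written as

$$
B_{k+1}-H_k=QEQ+\frac{\xi s_k^T+s_k\xi^TQ}{s_k^Ts_k}.
$$

Because $\|QEQ\|_F^2\le\|EQ\|_F^2=\bar b_k^2-\theta_k^2$, this proves (8). □

**Theorem 3.6** *For a regular pair there are $\varepsilon,K>0$ such that, if $e_0\le\varepsilon$, the algorithm is well defined, $x_k\to x_*$ Q-superlinearly, and*

$$
\|x_k-x_*\|\le\left(\frac{K\|x_0-x_*\|}{\sqrt k}\right)^{k}\|x_0-x_*\|,\qquad k\ge1. \tag{11}
$$

**Proof.** We may assume $e_0>0$. Suppose that $e_{j+1}\le e_j/2$ and that (6) and (8) hold for all $j<k$. Summing these inequalities gives $b_k\le8Ce_0$. For small $\varepsilon$, Lemma 3.5 therefore applies to iteration $k$, and the same summation gives $\bar b_k\le8Ce_0$. By (7),

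$$
e_{k+1}\le C(8C+1)e_0e_k\le e_k/2 .
$$

By induction these bounds hold for every $k$.

Next, (6) and (8) give

$$
\theta_k^2\le2\bar b_k\big[\bar b_k-(\bar b_k^2-\theta_k^2)^{1/2}\big]\le16Ce_0\big[b_k-b_{k+1}+C(e_{k-1}+2e_k)\big].
$$

Hence $\sum_k\theta_k^2\le128C^2e_0^2$, and so $\sum_kC^2(\theta_k+e_k)^2\le K^2e_0^2$ for a suitable $K$. The factors $C(\theta_k+e_k)$ in (7) thus tend to zero. Applying the arithmetic-geometric mean inequality to the squares of the first $k$ of them gives (11). □

Theorems 3.4 and 3.6 together give our main result.

**Theorem 3.7** *Assume A1 and A2. For almost every $\omega$ there are $K,\bar\tau>0$ with the following property. If the reduction is performed at $x_0$ with*

$$
K\|x_0-x_*\|\le\tau\le\bar\tau,
$$

*then the algorithm is well defined, $x_k\to x_*$ Q-superlinearly, and (11) holds. Only derivatives of order less than $p$ are used.*

**Proof.** Take $\omega$ admissible and $\bar\tau$ from Theorem 3.4. Increase the constant $K$ of Theorem 3.6 until $K\ge K_0$ and $\bar\tau/K\le\varepsilon$. □

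In particular, any fixed $\tau\in(0,\bar\tau]$ works for all sufficiently close starting points. Also, the case $k=1$ of (11) shows that the convergence is Q-quadratic if step 0 is repeated at every iterate.

## 4 Choosing the tolerance

Under A1 and A2 alone, some parameter such as $\tau$ is unavoidable. Following Robinson [24], consider

$$
\min x^2\quad\text{subject to}\quad e^{-1/x^2}\sin(1/x)=0,
$$

where the constraint function is defined to be zero at the origin. Condition (2) holds with $p=2$ at the origin and at every point $1/(j\pi)$. These points accumulate at the origin. So no deterministic method that is given only the problem and $x_0$ can be locally convergent to all of these minimizers. We now remove the tolerance in cases (b) and (c) of section 3.

Recall that MFCQ holds if there is no $\lambda\neq0$, supported on the active constraints and nonnegative on $\mathcal I$, with $\sum_i\lambda_i\nabla c_i(x_*)=0$. Our first rule is an identification function in the sense of [12]. As in [22], it is computed from a primal point by linear programming.

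**Rule 1.** Perform the reduction at $x_0$ with $\tau=\delta(x_0)^{1/3}$, where

$$
\delta(x)=V(x)+\min\Big\{\|\nabla_xL(x,\lambda)\|_1+\sum_{i\in\mathcal I}\lambda_i|c_i(x)|\ :\ \lambda_i\ge0\text{ for }i\in\mathcal I\Big\}.
$$

**Lemma 4.1** *Assume MFCQ, and A1 and A2 with $p=2$. There is a $C>0$ such that, near $x_*$,*

$$
C^{-1}\|x-x_*\|^2\le\delta(x)\le C\|x-x_*\|.
$$

**Proof.** A Lagrange multiplier exists by MFCQ. Inserting it in the definition of $\delta$ gives the upper bound.

Suppose that the lower bound fails. Then $\delta(x_*+d_k)=o(\|d_k\|^2)$ for some nonzero $d_k\to0$. Let $\lambda_k$ attain the minimum at $x_*+d_k$. Its components for the inactive constraints are $o(\|d_k\|^2)$. We set them to zero, which changes the minimized expression by $o(\|d_k\|^2)$.

The $\lambda_k$ are bounded, since otherwise a limit point of $\lambda_k/\|\lambda_k\|$ would violate MFCQ. Along a subsequence $\lambda_k\to\lambda_*$, and $\nabla_xL(x_*,\lambda_*)=0$.

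We have $\lambda_k^Tc(x_*+d_k)=o(\|d_k\|^2)$. The same holds with $\lambda_*$ in place of $\lambda_k$, because eventually $\lambda_{*,i}\le2\lambda_{k,i}$ for all $i\in\mathcal I$. Let $W=\nabla_x^2L(x_*,\lambda_*)$. Expand $L(\cdot,\lambda_*)$ about $x_*$, and $L(\cdot,\lambda_k)$ about $x_*+d_k$. This gives

$$
\begin{aligned}
f(x_*+d_k)-f(x_*)&=\tfrac12d_k^TWd_k+o(\|d_k\|^2),\\
f(x_*)-f(x_*+d_k)&=\tfrac12d_k^TWd_k+o(\|d_k\|^2).
\end{aligned}
$$

Subtraction yields $f(x_*+d_k)-f(x_*)=o(\|d_k\|^2)$. Since $V\le\delta$, this contradicts (2). □

The second rule compares the pairs produced by all tolerances. For fixed $p$ and $\omega$ the reduction makes a bounded number of tests. So only finitely many pairs can occur, whatever the values of $x$ and $\tau$.

The pairs that occur at a given $x$ can be listed as follows. Begin with $\tau=0$. After each run, raise $\tau$ to the least tested value that exceeded it, and stop when there is none. Each sequence of test outcomes corresponds to one interval of tolerances, so this process terminates and misses no pair.

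For a pair with residual $R$, let $J(x)$ be the forward difference Jacobian of $R$ at $x$, with increment $\|R(x)\|$. Define

$$
S(x)=\|R(x)\|\,/\,\sigma_{\min}(J(x))^2,
$$

with $S(x)=\infty$ if $R(x)=0$ or if $J(x)$ has rank less than $n$.

**Rule 2.** Among the pairs returned at $x_0$ for $\tau\ge0$, choose one that minimizes $S(x_0)$.

**Lemma 4.2** *Let $f$ and $c$ be real analytic. Consider any pair that the reduction can return, and let $x\to x_*$ with $x\ne x_*$. If the pair is regular, then $S(x)\to0$. Otherwise $\liminf S(x)>0$.*

**Proof.** The first statement follows from Lemma 3.1. For the second, suppose that $S(x_k)\to0$ for some sequence $x_k\to x_*$. We show that the pair is regular.

The matrices $J(x_k)$ are bounded, so $R(x_k)\to0$ and $R(x_*)=0$. Moreover

$$
\|J(x_k)-R'(x_k)\|=O(\|R(x_k)\|)=o(\sigma_{\min}(J(x_k))).
$$

Hence $\|R(x_k)\|/\sigma_{\min}(R'(x_k))^2\to0$.

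Choose $n$ components $F$ of $R$ that maximize $|\det F'(x_k)|$. After passing to a subsequence, we may assume that $F$ does not depend on $k$. By Cramer's rule, the entries of $R'(x_k)F'(x_k)^{-1}$ are at most one in absolute value. Therefore $\beta_k:=\|F'(x_k)^{-1}\|=O(1/\sigma_{\min}(R'(x_k)))$, and

$$
\beta_k^2\|F(x_k)\|\to0 .
$$

Consider the closed ball about $x_k$ of radius $2\beta_k\|F(x_k)\|$. Its radius tends to zero, since $\beta_k$ is bounded away from zero. For large $k$, the map $x\mapsto x-F'(x_k)^{-1}F(x)$ has derivative of norm at most $1/2$ on this ball, and it maps the ball into itself. So the ball contains a zero $\bar x_k$ of $F$ at which $F'$ is nonsingular.

Each $\bar x_k$ is a one-point connected component of the analytic set $\{F=0\}$. The connected components of a semianalytic set form a locally finite family [3]. Since $\bar x_k\to x_*$, it follows that $\bar x_k=x_*$ for large $k$. Thus $F'(x_*)$ is nonsingular, and the pair is regular by Lemma 3.1. □

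**Theorem 4.3** *Consider either of the following situations.*

*(i) The data are $C^3$, MFCQ holds at $x_*$, and $f$ grows quadratically at $x_*$ on the feasible set. We take $p=2$ and use Rule 1.*

*(ii) The data are real analytic and $x_*$ is a strict local minimizer. We take any $p\ge2$ for which (2) holds, as it does for all large $p$, and use Rule 2.*

*For almost every $\omega$ there are $\varepsilon,K>0$ such that, if $0<\|x_0-x_*\|\le\varepsilon$, the rule selects a regular pair, $x_k\to x_*$ Q-superlinearly, and (11) holds. When $p=2$, only function values and first derivatives are used.*

**Proof.** Assumptions A1 and A2 hold by (b) and (c) of section 3. Let $\omega$ be admissible.

In case (i), Lemma 4.1 gives $K_0e_0\le\delta(x_0)^{1/3}\le\bar\tau$ for small $e_0$. The selected pair is regular by Theorem 3.4.

In case (ii), Theorem 3.4 shows that the pair of the exact reduction is among the candidates when $e_0$ is small. By Lemma 4.2 its value of $S$ tends to zero with $e_0$, while the values for the finitely many irregular pairs stay away from zero. So the selected pair is regular.

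Now apply Theorem 3.6, with constants common to the finitely many regular pairs. □

Because no dual starting point is needed, the algorithm can accelerate any method whose primal iterates $\hat x_k$ converge to $x_*$. Let $R_k$ be the residual of the pair selected at $\hat x_k$, and put $\epsilon_i=i^{-i/2}$. Maintain one run of the algorithm, and advance it by one iteration for each new $\hat x_k$.

If the run began at $\hat x_l$, keep it at time $k=l+i$, $i\ge1$, provided that its iterate $x_i$ is defined and

$$
\|x_i-\hat x_k\|\le\|R_k(\hat x_k)\|^{1/2}+\epsilon_i,\qquad\|R_k(x_i)\|\le\epsilon_i. \tag{12}
$$

Otherwise start a new run at $\hat x_k$.

**Corollary 4.4** *In either situation of Theorem 4.3, let $\omega$ be admissible, and let $\hat x_k\to x_*$ with $\hat x_k\ne x_*$. Then there are finitely many restarts, and the last run satisfies $\|x_i-x_*\|=O(i^{-i/2})$.*

**Proof.** For large $k$, $R_k$ belongs to one of finitely many regular pairs. So $\|R_k(x)\|$ lies between fixed positive multiples of $\|x-x_*\|$ near $x_*$. In particular, eventually

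$$
\|\hat x_k-x_*\|\le\|R_k(\hat x_k)\|^{1/2}\to0 .
$$

By (11), a run started sufficiently late satisfies $e_i\le e_0\epsilon_i$ with $e_0$ small. It therefore always passes (12), and so there is a last run. The first test in (12) forces that run to converge to $x_*$. The second test gives the rate. □

## 5 Concluding remarks

For analytic problems the reduction also handles minimizers that are not strict, provided that a tolerance is supplied. The following result parallels the stabilization of deflation sequences in [17].

**Theorem 5.1** *Let $f$ and $c$ be real analytic, and let $x_*$ be any local minimizer of (1). For every sufficiently large $p$ there are $K,\bar\tau>0$ with the following property. If the reduction is performed at $x_0$ with $K\|x_0-x_*\|\le\tau\le\bar\tau$, then the iteration $x_{k+1}=x_k+v_k$, with $v_k$ as in step 1, converges Q-quadratically to a local minimizer $\bar x$ with $f(\bar x)=f(x_*)$.*

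**Proof.** Lemma 3.2 and Theorem 3.4(ii) do not use (2). Continue the exact reduction through all $j\ge0$. The list $a^j$ has at most $n$ members, so it equals a fixed list $a$ for all $j\ge j_0$. Let $\Gamma$ be an analytic parametrization of $M=\{a=0\}$ with $\Gamma(0)=x_*$.

Let $\psi$ belong to any $\mathcal G_i$. Lemma 3.2, with $j$ arbitrarily large, shows that $\nabla(\psi\circ\Gamma)$ vanishes to infinite order at the origin. So $\psi$ is constant on $M$ near $x_*$.

In particular the active constraints vanish on $M$, and $M$ is feasible near $x_*$. Then $x_*$ is a local minimizer of $f$ on $M$. Hence $f\in\mathcal G_{j_0}$, and $f$ is also constant on $M$. All points of $M$ near $x_*$ are therefore local minimizers of (1).

For $p\ge j_0+2$, Theorem 3.4(ii) shows that the reduction at $x_0$ returns this $a$. Near $x_*$ we have $v_k=O(\|a(x_k)\|)$ and $a(x_{k+1})=O(\|a(x_k)\|^2)$. If $K$ is large, the iterates therefore stay near $x_*$ and converge to some $\bar x\in M$. Moreover $\|x_k-\bar x\|$ lies between fixed positive multiples of $\|a(x_k)\|$. This gives the quadratic rate. □

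Theorems 4.3(ii) and 5.1 require no constraint qualification. They therefore apply directly to analytic complementarity constraints, and to analytic semidefinite constraints written in terms of principal minors.

The results have several limitations. They are local and assume exact arithmetic, and Corollary 4.4 relies on another method to approach $x_*$. An upper bound $p$ on the order of growth must be supplied. The lists can grow by a factor of $n+1$ at each stage, and Rule 2 may have many pairs to compare. So we make no claim of efficiency for large $p$.

Some finite order condition is to be expected for smooth data that are not analytic. Already in one variable, bisection is essentially optimal for $C^\infty$ equations whose zeros may have infinite multiplicity [25].
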